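# The Price of Tuning the Graph for POUNCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster's POUNCE algorithm predicts the labeling of a graph with a mistake bound that reflects the graph's clusters. When the graph is built from $n$ unlabeled points, the bound depends on the rule that turns distances into edge weights. We ask how many mistakes are unavoidable when some unknown rule has bound at most $K$. For $4\le K\le n$ we determine the worst case up to a constant factor. It is $K+\log\log n$ for $\epsilon$-ball graphs, $K+\log n$ for heat kernels, and $K+\log^2 n/\log(2+K^{-1}\log^2 n)$ for arbitrary nonincreasing weight functions. The lower bounds hold against randomized learners and for points in the plane, with exponentially fine coordinates in the case of the heat kernel. The first two rates are attained in polynomial time. For the third family, a polynomial-time learner making $n^{o(1)}$ mistakes when $K=4$, on points in $\mathbb R^3$, would predict $k$-juntas in polynomial time with an exponent independent of $k$.

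## 1 Introduction

We consider online prediction on a data set which is known in advance. The *learner* is shown $n$ unlabeled points and their pairwise distances. *Nature* then names points one at a time; the learner guesses the label of each in $\{-1,1\}$ and is told the answer. One way to profit from the preview is to join the points by weighted edges and run a graph prediction algorithm. Herbster's POUNCE [8] is such an algorithm, and for every $\rho>0$ its mistakes satisfy

$$|\mathcal M|\le \mathcal N(\rho)+\|\mathbf u\|^2\rho+1. \tag{1}$$

Here $\mathcal N(\rho)$ is the number of sets of resistance diameter $\rho$ needed to cover the examples, and $\|\mathbf u\|^2$ is the Laplacian energy of a correct classifier.

Both quantities depend on the weights. For the heat kernel $e^{-ad}$, Herbster [8, Theorem 8] showed that the single tuning $a\to\infty$ gives at most $\mathcal C^\circ+1$ mistakes. The number $\mathcal C^\circ$ counts the components formed by linking all pairs that are closer than the closest oppositely labeled pair. Thus the learner adapts to the scale of the clusters for free. He also notes that a milder tuning may suit less ideal data, and we will see that one pair of points can make $\mathcal C^\circ=n$ while a finite $a$ brings (1) below four.

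The natural improvement of his theorem is therefore a learner that competes with (1) for the best bandwidth, or for the best weight function of any shape. We determine how far this is possible. Suppose that some graph in a given family makes (1) at most $K$, where $4\le K\le n$. By Theorems 3 and 5, the optimal number of mistakes, in the worst case over data sets of at most $n$ points, is as follows.

| Family of graphs | Optimal number of mistakes |
|---|---|
| $\epsilon$-ball, any radius | $\Theta(K+\log\log n)$ |
| heat kernel, any bandwidth | $\Theta(K+\log n)$ |
| any nonincreasing weight function | $\Theta\Big(K+\dfrac{\log^2 n}{\log(2+K^{-1}\log^2 n)}\Big)$ |

In particular there are planar data sets on which POUNCE makes at most three mistakes with the right weight function, while every learner that is not told this function can be forced to make $\Omega(\log^2 n/\log\log n)$.

The three lower bounds come from one construction. We lay out the points as wires interrupted by narrow gaps, so that the weight function decides which gaps conduct. It then acts as a set of hidden dials on a circuit. A radius or a bandwidth supplies one dial, the latter through gaps whose lengths differ by exponentially small amounts. A general weight function supplies about $\log n/\log\log n$ dials with $n^{\Omega(1)}$ positions each, because reading a dial uses only a polylogarithmic ratio of weights out of the polynomial range available.

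The circuit can also compute. Against general weight functions we obtain $O(n^\theta K)$ mistakes in time $n^{O(1/\theta)}$ for every fixed $\theta\in(0,1]$. Theorem 9 shows that this exponent is optimal up to a constant factor, provided that predicting $k$-juntas on $m$ variables requires time $m^{\Omega(k)}$.

## 2 Background

Work following [8] has developed other bounds for a *given* graph, using path embeddings [10], $p$-seminorms [9], random spanning trees [6] and the Ising model [11]. Methods for fitting the graph to the data include [21, 1, 20].

The closest theoretical work is that of Balcan and Sharma [3], continued in [17]. They tune a radius or bandwidth across many problem instances, and use finely chosen distances to prove pseudo-dimension lower bounds of $\Omega(\log n)$ and $\Omega(n)$ respectively. Those bounds concern the loss of a fixed labeling algorithm as its parameter varies. Ours concern arbitrary learners on a single instance. Balcan and Sharma also note that the number of neighbors in a nearest-neighbor graph can be tuned by treating the $n$ choices as experts. In our setting that approach costs an additive $\log n$, which Theorem 3 reduces to $\log\log n$.

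### 2.1 Prediction on a Data Set with POUNCE

A *data set* is a set $X$ of $n$ points with a symmetric discrepancy $d:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. For subsets of $\mathbb R^2$ or $\mathbb R^3$, $d$ is the squared Euclidean distance. An *example sequence* $S=((x_t,y_t))_t$ is a nonempty finite sequence in $X\times\{-1,1\}$ in which a repeated point keeps its label.

A *profile* is a nonincreasing function $f:(0,\infty)\to[0,\infty)$. It defines a graph $G_f$ on $X$ with weights $f(d(x,x'))$ and energy

$$\|\mathbf u\|_f^2:=\sum_{\{x,x'\}} f(d(x,x'))\,(\mathbf u(x)-\mathbf u(x'))^2 .$$

Let $r_f$ be the effective resistance in $G_f$, infinite between components. Let $\mathcal N_f(S,\rho)$ be the least number of sets of $r_f$-diameter at most $\rho$ that cover the points of $S$. Define

$$B_f(S):=\inf\big\{\mathcal N_f(S,\rho)+\|\mathbf u\|_f^2\,\rho+1\ :\ \rho>0,\ \mathbf u(x_t)y_t\ge1\text{ for all }t\big\}. \tag{2}$$

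**Theorem 1 ([8, Theorem 2]).** *If $G_f$ is connected then POUNCE, run on $G_f$, makes at most $B_f(S)$ mistakes on $S$.*

For a family $\mathcal F$ of profiles let $B_{\mathcal F}(S):=\inf_{f\in\mathcal F}B_f(S)$. We study three families:

- $\mathsf{ball}$, the profiles $\sigma\mathbf 1[d\le\epsilon]$ with $\sigma,\epsilon>0$;
- $\mathsf{heat}$, the profiles $\sigma e^{-ad}$ with $\sigma,a>0$;
- $\mathsf{all}$, the family of all profiles.

The factor $\sigma$ is only a convenience, since it can be absorbed into $\rho$ without changing $B_f$.

### 2.2 A Bridge is Hard for the Exponential Embedding

The choice of family matters. Take two classes of $n/2$ points and let $S$ list them all. Let $d=2$ within a class and $d=2+\gamma$ across the classes, except for one cross pair, the *bridge*, which has $d=1$. Then $\mathcal C^\circ=n$. The ball graph with $\epsilon=2$ consists of two cliques joined by an edge, so $\rho=4/n$ gives $B_{\mathsf{ball}}(S)\le3+16/n$. If $\gamma=n$, the profile $e^{-(d-2)}$ likewise gives $B_{\mathsf{heat}}(S)\le 3+O(1/n)$.

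If instead $\gamma=1/n$, every bandwidth fails. Scale $f$ so that $f(2)=1$. A point outside the bridge has weighted degree below $n$, and hence resistance above $1/n$ to every other point. So $\mathcal N_f(S,\rho)\ge n-2$ for $\rho\le1/n$. For $\rho>1/n$, considering $a\le n$ and $a>n$ separately gives

$$\|\mathbf u\|_f^2\,\rho\ \ge\ \frac4n\max\Big(\frac{n^2}{4}e^{-a/n},\ e^a\Big)\ \ge\ \frac ne .$$

Thus $B_{\mathsf{heat}}(S)\ge n/e$.

## 3 Preliminaries

We write $\mathbb N_m:=\{1,\dots,m\}$, take $\log$ to base two, and assume $n\ge4$ in the upper bounds. The running times of our learners count arithmetic operations. Define

$$\psi_{\mathsf{ball}}:=\log\log n,\qquad \psi_{\mathsf{heat}}:=\log n,\qquad \psi_{\mathsf{all}}:=\frac{\log^2n}{\log(2+K^{-1}\log^2n)} .$$

We use standard facts about networks [7]. The effective resistance between two vertices is the least energy $\sum_e\phi_e^2/c_e$ of a unit flow $\phi$ between them, where $c_e$ is the weight of edge $e$. The minimizer, the *electrical flow*, has $|\phi_e|\le1$. Effective resistance obeys the triangle inequality.

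Truncating $\mathbf u$ to $[-1,1]$ does not increase its energy. In (2) we may therefore assume that $\mathbf u\in[-1,1]^X$ and $\mathbf u(x_t)=y_t$.

**Lemma 2 ([14]).** *Given experts with positive prior weights $p_i$ of sum at most one, Weighted Majority makes at most $(M_i+\log(1/p_i))/\log(4/3)$ mistakes, where $M_i$ is the number of mistakes of any expert $i$.*

## 4 Competing with the Best Graph

**Theorem 3.** *For each $\mathcal F\in\{\mathsf{ball},\mathsf{heat},\mathsf{all}\}$ there is a deterministic learner, given only $(X,d)$, whose mistakes satisfy*

$$|\mathcal M|=O(K+\psi_{\mathcal F})$$

*for every $S$ and every $K\ge B_{\mathcal F}(S)$. Its time per trial is polynomial for $\mathsf{ball}$ and $\mathsf{heat}$, and $n^{O(\log n)}$ for $\mathsf{all}$. Moreover, for each $\theta\in(0,1]$ there is a learner with time $n^{O(1/\theta)}$ per trial and $O(n^\theta B_{\mathsf{all}}(S)+\theta^{-1}\log n)$ mistakes.*

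The result for $\mathsf{ball}$ covers any nested sequence of unweighted graphs, such as the $k$-nearest-neighbor graphs: let $d(x,x')$ be the index of the first graph containing that edge.

For $\mathsf{heat}$ and $\mathsf{all}$ we round the profiles and combine copies of POUNCE. For $\mathsf{ball}$ we use the algorithm of Figure 1. It performs the projection step of POUNCE on flows, which remain valid as edges are added. It also splits erring experts in the manner of Auer and Long [2]. Its vectors are indexed by the pairs of points, each with a fixed orientation, and carry the Euclidean inner product.

> **Initialization:** Let $\mathcal R=\{2^in^{-2}:0\le i\le\lceil3\log n\rceil\}$. For each $\rho\in\mathcal R$ create an expert $(\rho,\mathbf 0)$ of weight $1/|\mathcal R|$.
>
> **On trial $t$:**
>
> 1. For each $\rho$, find the smallest unit-weight ball graph in which some earlier example $x_\eta$ is within resistance $\rho$ of $x_t$. Let $\phi$ be the unit electrical flow from $x_t$ to $x_\eta$ in that graph.
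> 2. Expert $(\rho,\mathbf w)$ predicts $\operatorname{sign}(y_\eta+\langle\mathbf w,\phi\rangle)$, or $+1$ if step 1 found no graph. Predict by weighted vote.
> 3. If the vote is wrong, replace each erring expert by $(\rho,\mathbf w)$ and $(\rho,\mathbf w')$, each with a quarter of its weight. Here $\mathbf w'=\mathbf w+\frac{y_t-y_\eta-\langle\mathbf w,\phi\rangle}{\|\phi\|^2}\phi$, or $\mathbf w'=\mathbf w$ if no graph was found.

**Fig. 1.** Prediction with an unknown radius. If $\phi=\mathbf 0$ then $x_\eta=x_t$ and the expert does not err.

### 4.1 Proof of Theorem 3

Fix an integer $C\ge2$ and let $J:=\lceil4\log n/\log C\rceil$. The *rounding* of $f$ is $\hat f(d):=n^{-2}C^{j}$, where the *level* $j$ is the number of $i\in\{0,\dots,J-1\}$ with $f(d)>n^{-2}C^i$. The graph $G_{\hat f}$ is complete, and

$$\min(f,n^2)\le\hat f\le Cf+n^{-2}. \tag{3}$$

**Lemma 4.** *For each of the three families, $\min_{f\in\mathcal F}B_{\hat f}(S)\le2C\,B_{\mathcal F}(S)$.*

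*Proof.* Take $f\in\mathcal F$, and $\rho$ and $\mathbf u\in[-1,1]^X$ as in (2). Rescale $f$ so that $\rho=1$. By (3), $\|\mathbf u\|_{\hat f}^2\le C\|\mathbf u\|_f^2+2$. Also $1/\hat f\le1/f+n^{-2}$, so evaluating the electrical flows of $G_f$ in $G_{\hat f}$ gives $r_{\hat f}\le r_f+1/2$. Hence $\mathcal N_{\hat f}(S,2)\le\mathcal N_f(S,1)$, and

$$B_{\hat f}(S)\le\mathcal N_f(S,1)+2C\|\mathbf u\|_f^2+5\le2C\big(\mathcal N_f(S,1)+\|\mathbf u\|_f^2+1\big).$$

There are finitely many rounded graphs, so taking the infimum proves the lemma. □

*Proof of Theorem 3.* **All profiles.** For each $j\ge1$, the pairs of level at least $j$ form an initial segment in the order of discrepancy. So there are at most $n^{2J}$ rounded graphs. For every $C\in\{2,\dots,n\}$ run POUNCE on each of them, with prior weight $2^{1-C}n^{-2J}$. By Theorem 1 and Lemmas 2 and 4,

$$|\mathcal M|=O\big(CK+\log^2n/\log C\big)\qquad\text{for every such }C.$$

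Let $z=K^{-1}\log^2n$ and $C=\lceil\sqrt{2+z}\,\rceil$. Since $\sqrt{2+z}=O(1+z/\log(2+z))$, the bound is $O(K+\psi_{\mathsf{all}})$. Using only $C=\lceil n^\theta\rceil$, with a uniform prior, gives $J\le\lceil4/\theta\rceil$ and the last claim of the theorem.

**Heat kernels.** Take $C=2$. The rounded graph of $\sigma e^{-ad}$ is determined by the position of $(a,\ln\sigma)$ relative to the lines $\ln\sigma-a\,d(x,x')=\ln(n^{-2}2^i)$. There are at most $n^2J$ lines. Their arrangement has $O(n^4J^2)$ faces, which can be listed in polynomial time. A uniform prior gives $O(K+\log n)$ mistakes.

**Ball graphs.** Fix a unit-weight ball graph $G$, and $\rho$ and $\mathbf u\in[-1,1]^X$ as in (2). Write $b=\mathcal N+\|\mathbf u\|^2\rho+1$. Finite resistances are below $n$, so we may assume $\rho\le n$. Round $\rho$ up to $\mathcal R$. As $\|\mathbf u\|^2n^{-2}\le2$, we then have $\mathcal N+\|\mathbf u\|^2\rho\le2b$.

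Let $\mathbf w^*$ equal $\mathbf u(x)-\mathbf u(x')$ on each edge $(x,x')$ of $G$ and zero elsewhere, so that $\|\mathbf w^*\|^2=\|\mathbf u\|^2$. Call a trial *good* if step 1, for this $\rho$, finds a subgraph of $G$. A trial is good whenever its cover set contains an earlier example, so at most $\mathcal N$ trials are not good. On a good trial $\langle\mathbf w^*,\phi\rangle=y_t-y_\eta$.

Follow the descendant of $(\rho,\mathbf 0)$ that takes $\mathbf w'$ when split on a good trial and keeps $\mathbf w$ otherwise. When it is split on a good trial, $|y_t-y_\eta-\langle\mathbf w,\phi\rangle|\ge1$, and $\mathbf w'$ is the projection of $\mathbf w$ onto a hyperplane containing $\mathbf w^*$. So $\|\mathbf w-\mathbf w^*\|^2$ falls by at least $1/\|\phi\|^2\ge1/\rho$. The descendant is therefore split at most $\mathcal N+\|\mathbf u\|^2\rho\le2b$ times. Each mistake of the vote multiplies the total weight by at most $3/4$, whence

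$$(3/4)^{|\mathcal M|}\ge4^{-2b}/|\mathcal R| .$$

Taking the infimum over $b$ gives $|\mathcal M|=O(K+\log\log n)$.

There are at most $2^{|\mathcal M|}|\mathcal R|$ experts. To keep the time polynomial, change after $\lceil\log n\rceil$ mistakes to Weighted Majority over copies of POUNCE on the rounded ball graphs with $C=2$. There are at most $n^2(J+1)$ of these, so the total is then $O(K+\log n)$. The change occurs only if $\log n=O(K+\log\log n)$, so the bound is preserved. □

## 5 Lower Bounds in the Plane

**Theorem 5.** *There is a constant $c_0>0$ such that the following holds for each $\mathcal F\in\{\mathsf{ball},\mathsf{heat},\mathsf{all}\}$, all sufficiently large $n$, and $4\le K\le n$. There are a set $X\subset\mathbb R^2$ of at most $n$ points and a random example sequence $S$, always satisfying $B_{\mathcal F}(S)<K$, on which every randomized learner that is given $X$ has*

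$$\mathbb E|\mathcal M|\ge c_0\,(K+\psi_{\mathcal F}).$$

*When $K=4$, each $S$ has a profile in $\mathcal F$ whose graph is connected and with which POUNCE makes at most three mistakes.*

### 5.1 Switch Networks

We use switching circuits in the sense of Shannon [16]. We will measure a circuit by the resistance of its closed switches times a cut of its open ones. A similar product governs the quantum algorithms of [12].

Let $m=2^h$ with $h\ge1$. A *setting* of $L$ dials is a vector $\tau\in\mathbb N_m^L$. A *literal* is a statement $[\tau_l\le i]$ or $[\tau_l>i]$, where $l\in\mathbb N_L$ and $0\le i\le m$. A *switch network* is a connected loopless multigraph whose vertices are called *nodes* and whose edges, called *switches*, each carry a literal. A switch is *closed* if its literal is true and *open* otherwise.

**Definition 6.** *A family $\mathcal F$ drives $L$ dials with contrast $C$ and cost $Q$ if the following holds for every $\xi>0$. Each literal $\lambda$ can be given a gap $g_\lambda\in[8.99,9.01]$ and a multiplicity $\mu_\lambda\in\mathbb N_Q$ so that every setting $\tau$ has a profile $f_\tau\in\mathcal F$ with $f_\tau(15)\le\xi$ and*

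$$\mu_\lambda f_\tau(g_\lambda)\ge1\ \text{ if }\lambda\text{ is true},\qquad \mu_\lambda f_\tau(g_\lambda)\le1/C\ \text{ if }\lambda\text{ is false}. \tag{4}$$

**Lemma 7.** *For any integer contrast $C\ge2$, $\mathsf{ball}$ drives one dial with cost $C^m$, $\mathsf{heat}$ drives one dial with cost $9C$, and $\mathsf{all}$ drives $L$ dials with cost $C^{2L}$.*

*Proof.* For $\mathsf{ball}$, let $\delta=1/(100(m+1))$ and $f_\tau(d)=C^{-\tau}\mathbf 1[d\le9+\tau\delta]$. Give $[\tau\le i]$ the pair $(g,\mu)=(9,C^i)$, and give $[\tau>i]$ the pair $(9+(i+1)\delta,C^m)$. The products in (4) are $C^{i-\tau}$ and $C^{m-\tau}\mathbf 1[\tau>i]$.

For $\mathsf{heat}$, let $\Lambda=\ln(3C)>1$ and $a_i=a_0\Lambda^i$, where $a_0\ge100$ and $e^{-6a_0}\le\xi$. Let $f_\tau(d)=e^{-a_\tau(d-9)}/(3C)$. Give $[\tau\le i]$ the pair $(9+1/a_i,9C)$, and give $[\tau>i]$ the pair $(9-1/a_i,1)$. The products are

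$$3\exp(-\Lambda^{\tau-i})\qquad\text{and}\qquad\exp(\Lambda^{\tau-i})/(3C).$$

Now (4) follows because $\Lambda^{\tau-i}\le1$ for $\tau\le i$ and $\Lambda^{\tau-i}\ge\ln(3C)$ for $\tau>i$.

For $\mathsf{all}$, list the literals in blocks $b=0,\dots,2L-1$. Block $2l-2$ is $[\tau_l>0],\dots,[\tau_l>m]$, and block $2l-1$ is $[\tau_l\le m],\dots,[\tau_l\le0]$. Let the gaps increase in equal steps from $9$ to $9.01$ along the list. In block $b$ let $\mu_\lambda=C^b$, and let $f_\tau(g_\lambda)$ be $C^{-b}$ if $\lambda$ is true and $C^{-b-1}$ otherwise. True literals come first in each block, so these values are nonincreasing along the list. For $d\le10$ let $f_\tau(d)$ be the value at the nearest gap, breaking ties downward, and let $f_\tau(d)=0$ for $d>10$. □

A *bar drawing* of a network with $s$ switches is a form of visibility representation [18]. Nodes are disjoint horizontal segments. Switches are disjoint vertical segments, each joining its two nodes and meeting no other. All endpoints have integer coordinates of size $O(s)$.

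**Lemma 8.** *Let $\mathcal F$ drive the dials of a network of $s$ switches with contrast $C$ and cost $Q$. There is a set $X\subset\mathbb R^3$ of $O(s^4Q)$ points, partitioned into nonempty sets $X_v$ indexed by the nodes, with the following property. Suppose that a setting $\tau$ and a labeling of the nodes satisfy:*

*(a) at most $\Phi$ switches join differently labeled nodes, and all of these are open;*

*(b) the nodes form $N$ groups, and any two nodes of a group are joined by a path of at most $D$ closed switches, where $D\ge1$.*

*Then every sequence $S$ in which points of $X_v$ receive the label of $v$ has*

$$B_{f_\tau}(S)\le N+1+12D(\Phi+1)/C. \tag{5}$$

*If the network has a bar drawing then we may take $X\subset\mathbb R^2$.*

*Proof.* **The points.** Use the bar drawing if there is one. Otherwise number the nodes and the switches, and draw node $v$ as the segment from $(1,v,0)$ to $(s,v,0)$. Draw a switch $e$ joining $v$ to $v'$ as the path through $(e,v,0),(e,v,1),(e,v',1),(e,v',0)$.

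Magnify the drawing by $20$, and call the $P=O(s^2)$ lattice points on it *sites*. Number the sites of each switch $0,1,2,\dots$ from one end. Delete sites $10$ and $11$, and call sites $9$ and $12$ the *tips*. Each remaining site is connected along the drawing to exactly one node, to which we assign it. The two tips of a switch are at distance $3$. Any other two sites of different nodes are at distance at least $4$.

Let $Z=(P+1)Q+2$, and take gaps and multiplicities from Definition 6 with $\xi=1/(CP^2Z^2)$. Replace each non-tip site by $Z$ distinct points within distance $0.01$ of it. For a switch $e$ with literal $\lambda$, keep tip $9$ as a single point $p_e$. Replace tip $12$ by $\mu_\lambda$ distinct points within distance $0.01$ of it, all at discrepancy exactly $g_\lambda$ from $p_e$. This is possible since $|\sqrt{g_\lambda}-3|<0.002$. We call these $\mu_\lambda$ pairs the *gap edges* of $e$. Let $X_v$ consist of the points arising from the sites of $v$. Then $|X|\le PZ=O(s^4Q)$.

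**The energy.** Let $\mathbf u$ equal the label of $v$ on $X_v$. Apart from gap edges, points of different nodes have discrepancy at least $3.98^2>15$. By (a) and (4),

$$\|\mathbf u\|_{f_\tau}^2\le4\big(\Phi/C+|X|^2\xi\big)\le4(\Phi+1)/C.$$

**The cover.** Points at equal or adjacent sites have discrepancy below $2$. Some literal is true and $f_\tau$ is nonincreasing, so such points are joined with weight at least $1/Q$.

The non-tip sites of a node are connected by unit steps, and each of its tips is adjacent to one of them. Given distinct $x,x'\in X_v$, choose a path of non-tip sites that begins at or next to the site of $x$ and ends at or next to that of $x'$. Each site on it has at least $Z-2$ points other than $x,x'$. This gives $(P+1)Q$ edge-disjoint paths from $x$ to $x'$ within $X_v$, each with at most $P+1$ edges. Splitting a unit flow equally among them gives energy at most $1$.

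Now let $e$ be a closed switch from $v$ to $v'$ with $p_e\in X_v$, and let $x'\in X_{v'}$. Send a unit flow from $p_e$ equally over the gap edges; by (4) this has energy at most $1$. Continue to $x'$ by the average of the flows just constructed within $X_{v'}$. By convexity this adds at most $1$. So $r_{f_\tau}(p_e,x')\le2$, and every point of $X_v$ is within resistance $3$ of every point of $X_{v'}$. By (b), $\mathcal N_{f_\tau}(S,3D)\le N$. Taking $\rho=3D$ in (2) gives (5). □

### 5.2 Proof of Theorem 5

We read a dial with the following gadget. Fix a hub node $v_+$. A *search tree* for dial $l$ is the complete binary tree of depth $h$ whose nodes are the dyadic intervals $(\alpha,\beta]$ of $(0,m]$. Each non-root node has three switches:

- two *hub switches* to $v_+$, carrying $[\tau_l\le\alpha]$ and $[\tau_l>\beta]$;
- a *parent switch*, carrying $[\tau_l\le\beta]$ for a left child and $[\tau_l>\alpha]$ for a right child.

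A node is *active* if its interval contains $\tau_l$. The active nodes form a path from the root to a leaf, and the following facts are immediate.

(F1) A non-root node has a closed hub switch exactly when it is inactive.

(F2) A child of an active node has a closed parent switch exactly when it is active.

**The network.** Take one search tree for each of $L$ dials, with a common root $v_-$. Given an integer $T\ge1$, delete every parent switch whose upper node has depth a positive multiple of $T$. There remain $s\le6Lm$ switches.

This network has a bar drawing. List the non-root nodes in preorder, tree after tree, and give each three consecutive columns. Draw a node of depth $i$ at height $-i$ across the columns of its subtree. Draw $v_-$ at height $0$ and $v_+$ at height $-h-1$, both across all columns. The three columns of a node meet only its own bar, the bars of its ancestors, and $v_+$. So one can carry its parent switch and the other two its hub switches. Apply Lemma 8 with contrast $C=100T^2$.

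**The bound for the right profile.** Given $\tau$, label the active nodes $-1$ and all other nodes $+1$. By (F1) and (F2), differently labeled nodes are joined only by open switches. There are at most $3Lh$ of these: for each active non-root node, its hub switches and the parent switch of its sibling.

One group consists of $v_+$ and the inactive nodes. A second consists of the active nodes of depth at most $T$. The rest of the active paths fall into fewer than $Lh/T$ pieces of at most $T$ nodes. So we may take $D=2T$, and (5) gives

$$B_{f_\tau}(S)<3+\frac{Lh}T+\frac{24T(3Lh+1)}{100T^2}<3+\frac{2Lh}T. \tag{6}$$

Moreover $G_{f_\tau}$ is connected. In each case of Lemma 7, literals of the form $[\tau_l\le i]$ receive positive weight. Every non-root node has such a switch to $v_+$, and $v_-$ has one to a child.

**The mistakes.** Choose $\tau$ uniformly. Nature descends each active path in turn, and at each internal node presents a fixed point of its left child. The label reveals the next binary digit of $\tau_l-1$, while the point presented depends only on the earlier digits. Each of the $Lh$ labels is thus a fair coin given all that the learner has seen, and $\mathbb E|\mathcal M|=Lh/2$.

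**The parameters.** We need $|X|=O((Lm)^4Q)$ to be at most $n$, and the right side of (6) to be at most $K$.

- For $\mathsf{ball}$ take $L=1$, $h=\lfloor\frac12\log\log n\rfloor$ and $T=2h$. Then $m\le\sqrt{\log n}$ and $Q=C^m=n^{o(1)}$. The right side of (6) is $4$.
- For $\mathsf{heat}$ take $L=1$, $h=\lfloor\frac15\log n\rfloor$ and $T=2h$. Then $|X|=O(n^{4/5}\log^2n)$. The right side of (6) is again $4$.
- For $\mathsf{all}$ take $h=\lfloor\frac1{10}\log n\rfloor$, $T=\lceil K^{-1}\log^2n\rceil$ and $L=\lfloor\log n/(4\log C)\rfloor$. Here $\log C=\Theta(\log(2+K^{-1}\log^2n))=O(\log\log n)$, so $L\ge1$. Then $Q\le\sqrt n$ and $|X|=O(n^{9/10}\log^4n)$. Also $2Lh/T\le K/20\le K-3$.

In each case $Lh=\Omega(\psi_{\mathcal F})$. This proves the theorem when $K\le4\psi_{\mathcal F}$. That range includes $K=4$, where the claim about POUNCE follows from (6) and Theorem 1.

For larger $K$, label any $\lceil K\rceil-2$ points of the plane by fair coins. Letting $\rho\to0$ gives $B_{\mathcal F}(S)\le\lceil K\rceil-1<K$, while $\mathbb E|\mathcal M|\ge K/4$. □

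## 6 The Cost of Computation

Our optimal learner for $\mathsf{all}$ takes quasi-polynomial time. We now relate faster learners to a standard hard problem. A *$k$-junta* is a function $\{0,1\}^m\to\{0,1\}$ that depends on at most $k$ coordinates. The fastest algorithms we know for learning juntas take time $m^{\Omega(k)}$, even under the uniform distribution [15, 19].

**Theorem 9.** *Fix an integer $k\ge1$, a real $c\ge1$, and $0<\theta\le1/(10(k+1))$. Consider sets of $n$ points in $\mathbb R^3$ with $O(\log n)$-bit coordinates. Suppose that on such sets a randomized learner takes time $O(n^c)$ per trial, preprocessing included, and makes $O(n^\theta)$ expected mistakes whenever $B_{\mathsf{all}}(S)<4$.*

*Then there is an algorithm with running time $O(m^{10c})$ that predicts any $k$-junta under any distribution. Given $O(m^{1/(k+1)})$ independent labeled examples, it errs on a fresh example with probability $o(1)$ as $m\to\infty$.*

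Constants in this section may depend on $k$. Assume that no single exponent suffices to predict $k$-juntas for all $k$. Then no polynomial-time learner makes $n^{o(1)}$ mistakes whenever $B_{\mathsf{all}}(S)<4$. Under the stronger assumption that the exponent grows linearly with $k$, the time $n^{O(1/\theta)}$ in Theorem 3 is optimal up to the constant in the exponent.

*Proof.* By adding dummy variables assume $m=2^h\ge2^{2^k}$. Let $F_1,\dots,F_m$ list the Boolean functions of $k$ bits, with repetitions. Use $L=k+1$ dials. Every $k$-junta has the form $z\mapsto F_{\tau_{k+1}}(z_{\tau_1},\dots,z_{\tau_k})$ for some setting $\tau$.

**The program.** For a fixed string $z$ we evaluate the junta by a permutation branching program [4] that erases its intermediate results [5]. Its states are $\omega\in\{0,1\}^{k+1}$, addition is modulo two, and it has $2k+1$ steps.

- For $l\le k$, step $l$ adds $z_{\tau_l}$ to $\omega_l$.
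- Step $k+1$ adds $F_{\tau_{k+1}}(\omega_1,\dots,\omega_k)$ to $\omega_{k+1}$.
- The last $k$ steps repeat the first $k$.

Thus step $i$ reads one dial and, if it shows $j$, applies a permutation $\pi_{i,j}$ of the states. Started at $\mathbf 0$, the program ends at $(0,\dots,0,1)$ exactly when the junta equals $1$ on $z$.

**The network.** Make a node $(i,\omega)$ for each $0\le i\le2k+1$ and each state $\omega$. For each step $i$ and state $\omega$ make two search trees for the dial read at that step: an outgoing tree rooted at $(i-1,\omega)$ and an incoming tree rooted at $(i,\omega)$. Identify leaf $j$ of the outgoing tree of $\omega$ with leaf $j$ of the incoming tree of $\pi_{i,j}(\omega)$. Identify $(0,\mathbf 0)$ with $v_-$, and every other $(0,\omega)$ with $v_+$. The *output node* is $(2k+1,(0,\dots,0,1))$. Given $q=\lfloor m^{1/(k+1)}\rfloor$ strings, take one such network for each, all sharing $v_-$ and $v_+$.

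Fix $\tau$. Since the $\pi_{i,j}$ are permutations, the active nodes form paths of $R=2h(2k+1)$ closed switches, one for each string and starting state. The paths follow the program and are disjoint except at $v_-$ and $v_+$. Label the $q$ paths from $v_-$ with $-1$, and all other nodes with $+1$. An output node is then labeled $-1$ exactly when the junta equals $1$ on its string.

By (F1) and (F2), closed switches join equally labeled nodes, and every node is within $R$ closed switches of $v_-$ or $v_+$. Within one string's network, each node other than $v_+$ meets at most six switches. So Lemma 8 applies with $N=2$, $D=2R$ and $\Phi=6q(R+1)$. With

$$C=24R(\Phi+1)+1=O(q\log^2m),$$

inequality (5) gives $B_{\mathsf{all}}(S)<4$. We have $s=O(qm)=O(m^{3/2})$ and $Q=C^{2(k+1)}\le m^{2+o(1)}$. Hence $m\le n\le m^{8+o(1)}$.

The points of Lemma 8 can be placed an inverse polynomial distance apart. The profiles that Lemma 7 gives for $\mathsf{all}$ are constant within $\Omega(1/m)$ of each gap. Rounding the coordinates to $O(\log n)$ bits therefore keeps the points distinct and preserves every weight bound used in that proof. The set $X$ depends only on the strings, and can be written down in time $m^{8+o(1)}$.

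**The reduction.** Draw $q-1$ labeled strings, and insert the test string at a uniformly random position $t\in\mathbb N_q$. Build $X$ from the $q$ strings. Present to the learner a fixed point of each of the first $t$ output nodes, supplying the first $t-1$ labels. Answer $1$ if its last prediction is $-1$, and $0$ otherwise.

The $q$ strings are i.i.d. and independent of $t$. So the probability of error is $1/q$ times the expected number of mistakes on all $q$ output nodes. This is $O(m^{9\theta}/q)=o(1)$. The time is $O(q\,m^{9c})=O(m^{10c})$. □

## 7 Discussion

The guarantee $\mathcal C^\circ+1$ of [8] adapts to the scale of the clusters at no cost. We have shown that the stronger guarantee (1) for the best graph carries an unbounded cost, even in the plane and with a full preview of the data. We have found its order for three families of graphs. For arbitrary weight functions the cost is only polylogarithmic, but attaining it in polynomial time would give a fixed-exponent algorithm for juntas.

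These are worst-case results. Our point sets have very uneven density, and the lower bound for the heat kernel uses exponentially fine distances. We have not determined the cost for points on a line, or for samples from a smooth density. For nearest-neighbor graphs we have proved only the upper bound.
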